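# Faces of Polynomial-Size STS and ATS Polytopes Characterized by Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymmetric traveling salesman (ATS) polytope on $n$ nodes is a face of the symmetric (STS) polytope on $2n$ nodes, so its facets can be lifted to STS facets. We determine which other polytopes can take its place. The members of a family of 0/1-polytopes are affinely isomorphic to faces of STS or ATS polytopes with polynomially many nodes if and only if their vertex sets have branching programs of polynomial size, that is, are recognizable in nonuniform logarithmic space. For independence systems, the same criterion governs combinatorial equivalence. We also show that the worst $d$-dimensional 0/1-polytope needs $\Theta(2^d/d)$ nodes. Finally, the smallest ATS polytope having the $n$-node STS polytope as a face has $\Theta(n^2)$ nodes.

## 1 Introduction

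For $n\ge 3$, let $STS(n)$ and $ATS(n)$ be the convex hulls of the incidence vectors of the tours (Hamilton cycles) of the complete graph and the complete digraph on $n$ nodes. Split each node $i$ of the digraph into $i^+$ and $i^-$. Fix the edges $i^+i^-$ at 1, and the edges $i^+j^+$ and $i^-j^-$ at 0. The resulting face of $STS(2n)$ is affinely isomorphic to $ATS(n)$. Balas, Carr, Fischetti and Simonetti [2] lift facets of this face to obtain new facets of the STS polytope.

Any polytope that occurs as a face can supply facets in this way. This raises two questions. Which polytopes are faces of traveling salesman polytopes of moderate size? And can the roles of the STS and ATS polytopes be exchanged? We answer the first up to a polynomial and the second up to a constant factor.

Throughout, $X\subseteq\{0,1\}^d$ is nonempty, $d\ge1$, and $P_X:=\operatorname{conv}X$. For a 0/1-polytope $P$, let $\operatorname{ats}(P)$ be the least $N$ such that $P$ is affinely isomorphic to a face of $ATS(N)$, the whole polytope counting as a face. Define $\operatorname{sts}(P)$ likewise. We write $\operatorname{ats}^*(P)$ and $\operatorname{sts}^*(P)$ when only a combinatorial equivalence, that is, an isomorphism of face lattices, is required. Node splitting gives

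$$\operatorname{sts}^*\le \operatorname{sts}\le 2\operatorname{ats},\qquad \operatorname{sts}^*\le 2\operatorname{ats}^*\le 2\operatorname{ats}. \tag{1}$$

So an upper bound on $\operatorname{ats}$ and a lower bound on $\operatorname{sts}^*$ control all four numbers.

A *branching program* is an acyclic directed multigraph whose nodes are called states. Two states, *accept* and *reject*, are sinks. Every other state tests a variable $x_i$ and has two outgoing arcs, one for each value of $x_i$. One test state is the *start*. An input is accepted if the path it selects from the start ends at *accept*. The *size* is the number of test states, and $\operatorname{bp}(X)$ is the least size of a program accepting exactly $X$. A language has programs of polynomial size if and only if it belongs to L/poly, the class of languages decidable in logarithmic space with polynomial advice; see [13].

Our results are the following.

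(i) For every $X$,
$$\operatorname{ats}(P_X)\le 7(\operatorname{bp}(X)+d)+5\qquad\text{and}\qquad \operatorname{bp}(X)=O\big(d^7\operatorname{sts}(P_X)^2\big).$$
In particular, the integer hull of any feasible 0-1 linear program is a face of a traveling salesman polytope whose number of nodes is polynomial in the numbers of variables and constraints.

(ii) If $X$ is an independence system, the second bound holds with $\operatorname{sts}^*$ in place of $\operatorname{sts}$. For example, the acyclic subdigraph polytopes are combinatorially equivalent to faces of polynomial-size STS polytopes if and only if $\mathrm{NL}\subseteq\mathrm{L/poly}$.

(iii) The maximum of each of the four numbers over all $d$-dimensional 0/1-polytopes is $\Theta(2^d/d)$.

(iv) For $n\ge14$,
$$n(n-1)/4\le \operatorname{ats}^*(STS(n))\le\operatorname{ats}(STS(n))\le 23n^2 .$$

The closest earlier work is that of Billera and Sarangarajan [3], who proved $\operatorname{ats}(P_X)\le(4(2^d-|X|)+1)d$. This bound is of order $d\,2^d$ in the worst case. The counting argument recorded in [10] gives a worst-case lower bound of about $2^{d/3}$. Polynomial bounds were known for particular families. Maksimenko [9] obtained one for the solutions of a formula in conjunctive normal form, in terms of its length. Cut, stable set and several other polytopes are treated in [10]. Such formulas translate into branching programs of linear size, but they are much weaker: parity already needs $2^{d-1}$ clauses.

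If one asks only that $P_X$ be a *projection* of a face, as Yannakakis [15] does, then polynomial-time recognition of $X$ is enough; see [10]. But a facet of the projection need not come from a facet of the face. Corollary 3 shows that the projection cannot be dispensed with in general unless $\mathrm P\subseteq\mathrm{L/poly}$.

Our construction makes the salesman walk around the tree of states of a program. Such walks were used in complexity theory by Sipser [12] and by Lange, McKenzie and Tapp [7]. Cook and McKenzie [4] related the cycle structure of permutations to logarithmic space. The additional requirement here is that no auxiliary variable may appear: each arc variable must be an affine function of the input.

Section 2 builds a face from a program, and Section 3 recovers a program from a face. Section 4 treats combinatorial equivalence and proves (ii) and (iii). Section 5 proves (iv).

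## 2 Generating Faces from Branching Programs

### 2.1 Tree networks

Let $\Gamma=(W,F)$ be a loopless undirected multigraph. Give each edge $f$ a label $\ell_f$ of the form $1$, $x_i$ or $1-x_i$, in such a way that every variable occurs. For $x\in\{0,1\}^d$ put
$$\Gamma_x:=(W,\{f\in F:\ell_f(x)=1\}).$$
We call $\Gamma$ a *tree network for $X$* if $\Gamma_x$ is a tree for every $x\in X$ and is disconnected for every $x\notin X$. Such a $\Gamma$ is connected and has at least one edge, so it has no isolated node.

**Lemma 1** *If $X$ is accepted by a program of size $s$ in which every variable is tested, then $X$ has a tree network with $s+2$ nodes and $2s+1$ edges.*

**Proof:** At a state testing $x_i$, label the arc for the value 1 by $x_i$, and the arc for the value 0 by $1-x_i$. Forget the directions, and add an edge with label 1 between *reject* and the start.

For every $x$, the graph $\Gamma_x$ has $s+2$ nodes and $s+1$ edges. Since the program is acyclic, every test state is joined in $\Gamma_x$ to a sink. If $x\in X$, both sinks are joined to the start. Then $\Gamma_x$ is connected, and hence a tree. If $x\notin X$, the computation path and the added edge form a cycle, possibly of length two. A graph with $s+2$ nodes and $s+1$ edges that contains a cycle is disconnected. □

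### 2.2 Deriving a digraph from a tree network

We first define a digraph $D_0$ with labeled arcs. Its nodes are the elements $w\in W$ and the pairs $(w,f)$, where $w$ is an end of $f\in F$. For each $w$, arrange $w$ and the pairs $(w,f)$ in any cyclic order, and call this the *ring* of $w$. Let $\rho$ be the permutation whose cycles are the rings.

Each $w\in W$ is the tail of one arc $(w,\rho w)$, with label 1. For an edge $f$ with ends $u$ and $w$, write $p_f:=(u,f)$ and $q_f:=(w,f)$. The *arcs of $f$* are

$$
\begin{array}{lll}
\text{the straight pair} & (p_f,\rho p_f),\ (q_f,\rho q_f), & \text{with label } 1-\ell_f,\\
\text{the crossed pair} & (p_f,\rho q_f),\ (q_f,\rho p_f), & \text{with label } \ell_f .
\end{array}
$$

The straight pair is omitted when $\ell_f$ is the constant 1.

We next tie together the occurrences of each variable. The device serves the same purpose as the exclusive-or gadget of [5]. Fix $i$, and let $f_1,\dots,f_k$ be the edges whose labels involve $x_i$. For $j=1,\dots,k-1$, let

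- $e_j$ be the arc with tail $p_{f_j}$ and label $x_i$;
- $e'_j$ be the arc with tail $q_{f_{j+1}}$ and label $1-x_i$.

These arcs are all distinct. Create one new node $z_j$, and subdivide *both* $e_j$ and $e'_j$ by it. The two halves of a subdivided arc inherit its label.

Doing this for every $i$ gives a digraph $D$ with no loops or parallel arcs and with at most $|W|+3|F|$ nodes. Let $y(x)$ be the vector of its arc labels evaluated at $x$. The map $y$ is affine. It is injective because each $x_i$ is the label of some arc.

### 2.3 Proof that the digraph has the required tours

**Theorem 1** *If $(W,F)$ is a tree network for $X$, then the tours of $D$ are exactly the vectors $y(x)$ with $x\in X$. Hence $\operatorname{ats}(P_X)\le |W|+3|F|$.*

**Proof:** A *cycle cover* is an arc set in which every node is a tail once and a head once. In $D_0$, the arcs of $f$ are the only arcs with tail in $\{p_f,q_f\}$. They are also the only arcs with head in $\{\rho p_f,\rho q_f\}$. A cycle cover of $D_0$ therefore consists of all arcs $(w,\rho w)$ and, for each $f$, either the straight pair or the crossed pair.

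We claim that the cycle covers of $D$ are exactly the vectors $y(x)$ with $x\in\{0,1\}^d$. Each such vector is a cycle cover, since at every node the outgoing labels sum to 1, as do the incoming labels.

Conversely, take a cycle cover of $D$ and fix $i$. Let $\delta_j$ be its value on the first half of $e_j$ minus its value on the second half. Define $\delta'_j$ in the same way for $e'_j$, and put $\delta'_0:=0$. Comparing the in-degree and out-degree of $z_j$ gives
$$\delta_j+\delta'_j=0\qquad(1\le j<k).$$
The cover has two arcs with tail in $\{p_{f_j},q_{f_j}\}$ and two with head in $\{\rho p_{f_j},\rho q_{f_j}\}$. When we subtract these counts, the arcs of $f_j$ that were not subdivided cancel. This leaves
$$\delta'_{j-1}+\delta_j=0\qquad(1\le j<k).$$
By induction, all $\delta_j$ and $\delta'_j$ vanish. As this holds for every $i$, the cover is a subdivision of a cycle cover of $D_0$.

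Let $\xi_j\in\{0,1\}$ be the value of $x_i$ at which the pair chosen for $f_j$ has label 1. Exactly one of $e_j,e'_j$ is used, because $z_j$ is visited once. Thus $\xi_j+(1-\xi_{j+1})=1$, and so $\xi_1=\dots=\xi_k$. Taking this common value as $x_i$, for each $i$, shows that the cover is $y(x)$. The claim follows.

Subdivision does not change the number of cycles, so we may count the cycles of $y(x)$ in $D_0$. There the cover is obtained from the rings by exchanging the successors of $p_f$ and $q_f$ for each edge $f$ of $\Gamma_x$.

If $x\notin X$, no arc of this cover leaves the union of the rings of a component of $\Gamma_x$. As $\Gamma_x$ is disconnected, the cover is not a tour.

If $x\in X$, perform the exchanges one at a time. Exchanging the successors of two nodes on different cycles merges those cycles. By induction, there is at each stage one cycle for each component of the forest of edges processed so far, and it consists of the nodes in the rings of that component. At the end the forest is the tree $\Gamma_x$, so the cover is a tour.

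Finally, let $N$ be the number of nodes of $D$. Fixing all arcs outside $D$ at 0 defines a face of $ATS(N)$, and $y$ maps $P_X$ isomorphically onto it. □

**Theorem 2** *For every $X$, we have $\operatorname{ats}(P_X)\le 7(\operatorname{bp}(X)+d)+5$.*

**Proof:** Precede an optimal program by $d$ states that test the variables in turn and ignore the answers. The new size is $s=\operatorname{bp}(X)+d$. Lemma 1 and Theorem 1 give at most $(s+2)+3(2s+1)=7s+5$ nodes. □

The digraph can be written down in polynomial time from the program. All its in-degrees and out-degrees are at most two.

### 2.4 Lifting facets of 0-1 programs

Suppose $\psi$ maps $P$ isomorphically onto a face of $STS(N)$, and let $G$ be a facet of $P$. The face $\psi(G)$ is the intersection of the facets of $STS(N)$ containing it. One of these does not contain $\psi(P)$, and so meets $\psi(P)$ in exactly $\psi(G)$. Hence every facet of $P$ lifts to a facet of $STS(N)$, and different facets have different liftings. The same holds for $ATS(N)$. We make no claim about the cost of computing the lifting coefficients.

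**Corollary 1** *Let $X=\{x\in\{0,1\}^d: Ax\le b\}$ be nonempty, where $A$ is a real matrix with $m\ge1$ rows and $d\ge2$ columns. Then $P_X$ is affinely isomorphic to a face of an ATS polytope, and of an STS polytope, with $O(md^3\log d)$ nodes. Every facet of $P_X$ lifts to a facet of each.*

**Proof:** Every linear inequality has the same 0/1 solutions as one whose coefficients are integers of $O(d\log d)$ bits [11]. Complementing variables within that inequality, we may assume that these integers are nonnegative.

To test the inequality, add the selected coefficients in binary, one column at a time, starting with the least significant. A state records the column, the current variable, and the column sum including the carry, which is at most $2d$. It also records one bit comparing the completed digits with those of the right-hand side. This takes $O(d^3\log d)$ states. Test the $m$ inequalities in succession, and apply Theorem 2 and (1). □

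## 3 Recovering a Branching Program from a Face

The converse must allow for arbitrary faces and arbitrary affine maps. Both are handled by the next lemma.

**Lemma 2** *For every affine subspace $L\subseteq\mathbf R^d$, the set $Y=L\cap\{0,1\}^d$ is accepted by a program of size $O(d^5)$.*

**Proof:** We may assume that $Y\neq\emptyset$ and replace $L$ by the affine hull of $Y$. Apply Cramer's rule to the matrix with rows $(x,1)$, $x\in Y$. It shows that $L$ is defined by at most $d$ equations $cx=c_0$ with integer coefficients of absolute value at most $d!$. On the cube we then have $|cx-c_0|\le(d+1)!$.

Choose $K=O(d\log (d+1))$ with $2^{K-1}>(d+1)!$. By the standard bound $\operatorname{lcm}(1,\dots,K)\ge2^{K-1}$, a 0/1 vector satisfies $cx=c_0$ if and only if it does so modulo every $k\le K$. One such congruence is tested with at most $dk$ states, by keeping the partial sum modulo $k$. Testing them all takes $O(d^2K^2)=O(d^5)$ states. □

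**Theorem 3** *For every $X$, we have $\operatorname{bp}(X)=O(d^7\operatorname{sts}(P_X)^2)$.*

**Proof:** Let $N=\operatorname{sts}(P_X)$. Let $\psi$ be an affine map on $\mathbf R^d$ that takes $P_X$ bijectively onto a face $Q$ of $STS(N)$. For $x\in\{0,1\}^d$,

$$x\in X\iff x\in\operatorname{aff}X\ \text{ and }\ \psi(x)\text{ is a tour}. \tag{2}$$

Indeed, the right side gives $\psi(x)\in\operatorname{aff}Q\cap STS(N)=Q$. Since $\psi$ is injective on $\operatorname{aff}X$, we get $x\in P_X$, and so $x\in X$. The other direction is clear.

The affine hull of $Q$ is spanned by at most $d+1$ tours. Their union $H$ has $O(dN)$ edges and maximum degree $O(d)$. For $x\in\operatorname{aff}X$, the vector $\psi(x)$ vanishes outside $H$.

The tours of $H$ are recognized by the following program in the edge variables of $H$. It first checks that every degree is two, using $O(dN)$ states. It then follows the selected edges from a fixed node, and accepts if the first return to that node occurs at step $N$. During the walk it records the number of steps and the last edge with its direction. There are $O(dN^2)$ such records, and each needs $O(d)$ tests to find the next edge. The program is acyclic because the step count increases, and its size is $O(d^2N^2)$.

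We can now test (2). By Lemma 2, each of the conditions $x\in\operatorname{aff}X$, $\psi_e(x)=0$ and $\psi_e(x)=1$ has a program of size $O(d^5)$. First check that $x\in\operatorname{aff}X$ and that $\psi_e(x)\in\{0,1\}$ for every edge $e$ of $H$. Then run the program above, replacing each test of an edge $e$ by a copy of the program for $\psi_e(x)=1$. The total size is $O(d^7N^2)$. □

Theorems 2 and 3, together with (1), give the characterization.

**Corollary 2** *For any family of nonempty sets $X\subseteq\{0,1\}^d$, with $d$ varying, the following are equivalent:*

(a) *$\operatorname{sts}(P_X)$ is bounded by a polynomial in $d$;*

(b) *$\operatorname{ats}(P_X)$ is bounded by a polynomial in $d$;*

(c) *$\operatorname{bp}(X)$ is bounded by a polynomial in $d$.*

## 4 Faces up to Combinatorial Equivalence

A face might have the same face lattice as $P_X$ without being an affine copy of it. For many $X$ this is ruled out by the familiar fact that a 0/1 quadrilateral is a parallelogram (see [16]). Indeed, its plane projects injectively onto some two coordinates, and its four vertices must then be sent onto $\{0,1\}^2$.

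Suppose, then, that $\psi$ is the vertex map of a combinatorial equivalence from $P$ to a 0/1-polytope. If $v_1,v_2,v_3,v_4$ are the vertices of a quadrilateral face of $P$, in cyclic order, then

$$\psi(v_1)+\psi(v_3)=\psi(v_2)+\psi(v_4). \tag{3}$$

### 4.1 Proof that independence systems are rigid

Let $\mathbf e_i$ denote the $i$th unit vector. Call $X$ *braced* if $0\in X$ and, for each $x\in X$ with at least two ones, there are $i\ne j$ such that
$$x-\mathbf e_i,\quad x-\mathbf e_j,\quad x-\mathbf e_i-\mathbf e_j\ \in X .$$
An independence system, being closed under changing ones to zeros, is braced.

**Theorem 4** *If $X$ is braced, every combinatorial equivalence from $P_X$ to a 0/1-polytope is induced by an affine isomorphism. Hence $\operatorname{sts}^*(P_X)=\operatorname{sts}(P_X)$ and $\operatorname{ats}^*(P_X)=\operatorname{ats}(P_X)$.*

**Proof:** Let $\psi$ be the vertex map. Choose an affine map $\phi$ that agrees with $\psi$ at 0 and at the unit vectors in $X$.

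Let $x\in X$ have at least two ones, and take $i,j$ as in the definition. The four points $x$, $x-\mathbf e_i$, $x-\mathbf e_i-\mathbf e_j$, $x-\mathbf e_j$ span a face of the cube, and hence of $P_X$. By (3),
$$\psi(x)=\psi(x-\mathbf e_i)+\psi(x-\mathbf e_j)-\psi(x-\mathbf e_i-\mathbf e_j).$$
The map $\phi$ satisfies the same identity. Induction on the number of ones gives $\psi=\phi$ on $X$. So $\phi$ maps $P_X$ onto the other polytope. The two have equal dimension, and therefore $\phi$ is an isomorphism between them. □

Thus, for an independence system, the face lattice alone decides whether the conditions of Corollary 2 hold.

**Corollary 3** *In each statement below, "face" may be read in either the affine or the combinatorial sense.*

(a) *The forest polytope of $K_n$ is a face of an STS polytope with $n^{O(1)}$ nodes.*

(b) *The polytope of acyclic arc sets of the complete digraph on $n$ nodes has this property if and only if $\mathrm{NL}\subseteq\mathrm{L/poly}$.*

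(c) *The polytope of edge sets of $K_n$ containing no nonempty subgraph of minimum degree at least three has this property if and only if $\mathrm{P}\subseteq\mathrm{L/poly}$.*

**Proof:** All three vertex sets are independence systems. By Corollary 2 and Theorem 4, the property holds exactly when the recognition problem is in L/poly. This class is closed under complementation and logarithmic-space reductions.

Forests are recognizable in logarithmic space [4]. Directed reachability is NL-complete [6], and it remains so for acyclic digraphs, by layering. Adding an arc from the target to the source shows that detecting a directed cycle is NL-complete. Finally, detecting a nonempty subgraph of minimum degree at least three is P-complete [1]. □

### 4.2 The number of nodes in the worst case

Let $\tau(X)$ be the least number of edges in a tree network for $X$. For the following sets, the construction of Section 2.2 is optimal up to a constant factor.

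**Lemma 3** *If $X$ is braced and contains all 0/1 vectors with at most two ones, then*
$$\tau(X)\le2\operatorname{sts}^*(P_X)\qquad\text{and}\qquad\operatorname{ats}(P_X)\le4\tau(X)+1 .$$

**Proof:** The second bound follows from Theorem 1, since $|W|\le|F|+1$.

For the first, let $N=\operatorname{sts}^*(P_X)$. By Theorem 4 there is an affine isomorphism $\psi$ from $P_X$ onto a face of $STS(N)$. Here $\operatorname{aff}X=\mathbf R^d$, so $\psi(x)$ satisfies the degree equations for all $x\in\mathbf R^d$.

Consider a coordinate $\psi_e$ with $\psi_e(0)=0$. Its values at the $\mathbf e_i$ show that its coefficients are 0 or 1. Its values at the $\mathbf e_i+\mathbf e_j$ show that at most one coefficient is 1. If $\psi_e(0)=1$, the same applies to $1-\psi_e$. So every $\psi_e$ is one of $0$, $1$, $x_i$, $1-x_i$.

Label each edge $e$ by $\psi_e$, and discard the edges labeled 0. At the center of the cube the remaining labels are at least $1/2$ and sum to $N$. Hence at most $2N$ edges remain.

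Now delete one node $r$. For $x\in\{0,1\}^d$, the vector $\psi(x)$ is a 2-factor, and by (2) it is a tour exactly when $x\in X$. Deleting $r$ turns a tour into a path, and any other 2-factor into a disconnected graph.

It remains to see that every variable still occurs. By injectivity, $x_i$ occurs on some edge. If that edge is $rv$, the degree equation at $v$ makes $x_i$ occur on a second edge at $v$, and this edge survives. We have therefore obtained a tree network for $X$. □

**Theorem 5** *The maximum of each of $\operatorname{ats}$, $\operatorname{sts}$, $\operatorname{ats}^*$ and $\operatorname{sts}^*$ over all $d$-dimensional 0/1-polytopes is $\Theta(2^d/d)$.*

**Proof:** Assume $d\ge4$. Projection onto suitable coordinates makes any such polytope affinely isomorphic to some $P_X$ with $X\subseteq\{0,1\}^d$.

The upper bound follows from Theorem 2 and the classical estimate $\operatorname{bp}(X)=O(2^d/d)$ [8], which we recall. Read the variables in order, with one state for each function of the unread variables that can arise. When $j$ variables are unread, there are at most $\min\{2^{d-j},2^{2^j}\}$ states. Use the first estimate when $2^j>d/2$ and the second otherwise. The sum is $O(2^d/d)$.

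For the lower bound we count. Given $Z\subseteq\{0,1\}^{d-2}$ with $0\in Z$, put
$$X_Z:=\{x\in\{0,1\}^d:x_{d-1}x_d=0\}\ \cup\ \big(Z\times\{(1,1)\}\big).$$
The first part is an independence system, and for points of the second part we may take $\{i,j\}=\{d-1,d\}$. So $X_Z$ is braced. It also contains all vectors with at most two ones. Hence its polytope has dimension $d$ and Lemma 3 applies.

Suppose that all these polytopes had $\operatorname{sts}^*\le2^d/(32d)$. Each $X_Z$ would then have a tree network with at most $M:=\lfloor2^d/(16d)\rfloor$ edges and at most $M+1$ nodes. Such a network is specified by $M$ entries, each a labeled edge or a blank. The number of specifications is at most
$$\Big(1+(2d+1)\tbinom{M+1}{2}\Big)^M\le 4^{dM}\le2^{2^{d-3}} .$$
A network determines its set $X$, but there are $2^{2^{d-2}-1}>2^{2^{d-3}}$ sets $X_Z$. This contradiction, together with (1), proves the theorem. □

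## 5 The STS Polytope as a Face of the ATS Polytope

Forgetting directions projects $ATS(n)$ onto $STS(n)$, with no extra nodes. Obtaining $STS(n)$ as a face is considerably more expensive.

### 5.1 Proof that quadratically many nodes suffice

**Theorem 6** *For $n\ge3$, we have $\operatorname{ats}(STS(n))\le23n^2$.*

**Proof:** The 2-factors of $K_n$ are accepted by a program of size $s\le3n(n-1)$. It scans the edges at each node in turn, keeping a count of 0, 1 or 2. Let $\Gamma$ be the tree network that Lemma 1 derives from this program.

Take a copy of $K_n$ with node $n$ deleted, and label each of its edges $e$ by $x_e$. Identify one of its nodes with one node of $\Gamma$, and call the result $\Gamma'$. There are three cases.

- If $x$ is not a 2-factor, then $\Gamma_x$ is disconnected. So is $\Gamma'_x$, as the two parts share only one node.
- If $x$ is a 2-factor but not a tour, it is disconnected on $\{1,\dots,n-1\}$. Again $\Gamma'_x$ is disconnected.
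- If $x$ is a tour, then $\Gamma'_x$ consists of a tree and a path joined at one node, and is a tree.

So $\Gamma'$ is a tree network for the tours of $K_n$. By Theorem 1, the number of nodes needed is at most
$$(s+n)+3\Big(2s+1+\tbinom{n-1}{2}\Big)\le23n^2 .\qquad\square$$

### 5.2 Proof that quadratically many nodes are needed

The reason is that two 2-interchanges on an undirected tour can act independently even when they share a node. In a directed tour, two independent moves cannot both change the successor of the same node.

We identify undirected tours with their edge sets, and write $\triangle$ for symmetric difference. A cycle is *$T$-alternating* if its edges lie alternately in and outside $T$.

**Lemma 4** *Let $T$ be a tour of $K_n$, and let $C,C'$ be $T$-alternating cycles with at most one common node. Suppose that $T\triangle C$, $T\triangle C\triangle C'$ and $T\triangle C'$ are tours. Then $T$ and these three tours, in this cyclic order, are the vertices of a quadrilateral face of $STS(n)$.*

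**Proof:** Fix each edge outside $C\cup C'$ at its value in $T$. This defines a face. A tour in this face uses exactly one of the two edges of $C$ at each node of $C$, except possibly at the common node. Since $C$ has even length, the tour meets $C$ in one of its two perfect matchings. The same holds for $C'$. So the face has just the four stated vertices, and they form a parallelogram in the stated order. □

For the rest of this section, let $n\ge14$, and let $\psi$ be the vertex map of a combinatorial equivalence from $STS(n)$ to a face of $ATS(N)$.

A *switch* is a sequence $m=(p,q,r,s)$ of four distinct nodes of $K_n$. A tour $T$ is *ready for $m$* if it can be written cyclically as
$$p,\ q,\ U,\ r,\ s,\ W,$$
where $U$ and $W$ are sequences of at least three nodes each. Put $C_m:=\{pq,qs,sr,rp\}$. This cycle is $T$-alternating, and $T\triangle C_m$ is the tour obtained by reversing the segment $q,U,r$.

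**Lemma 5** *The vector $\Delta(m):=\psi(T\triangle C_m)-\psi(T)$ is the same for all tours $T$ that are ready for $m$.*

**Proof:** Suppose $T$ and $T\triangle C'$ are both ready for $m$, where $C'$ is a $T$-alternating cycle containing at most one of $p,q,r,s$. By Lemma 4 and (3), these two tours give the same vector. We apply this to two operations, in each of which the roles of $U$ and $W$ may be exchanged.

(a) *Swap two consecutive nodes of $U$.* Here $C'$ is a 4-cycle on these two nodes and their two other neighbors in $T$. Since $|U|\ge3$, it contains at most one of $q,r$. It contains neither $p$ nor $s$.

(b) *Move a block from $U$ to $W$.* Write $U=u_1,u_2,\dots$ and $W=w_1,w_2,\dots$. Let $k\in\{2,3\}$ and $|U|\ge k+3$. Move $u_2,\dots,u_{k+1}$ between $w_1$ and $w_2$. Here $C'$ is the 6-cycle $u_1,u_2,w_1,w_2,u_{k+1},u_{k+2}$, which avoids $p,q,r,s$.

By (a), the vector depends only on the partition of the other $n-4\ge10$ nodes into $U$ and $W$. By (b), it is unchanged when any two or three nodes change sides, provided that each side keeps at least three.

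A single node $u$ can also be moved out of $U$ whenever $|U|\ge4$. If $|U|\ge6$, move $u$ together with two other nodes, and then return those two. If $|U|\le5$, then $|W|\ge5$, so bring two nodes over from $W$ and return them together with $u$. The same applies to $W$. These single moves connect all partitions with at least three nodes on each side. □

Let $R(m)$ be the set of tails of the arcs on which $\Delta(m)$ is nonzero. For any $T$ ready for $m$, these are the nodes whose successors differ in the directed tours $\psi(T)$ and $\psi(T\triangle C_m)$. The two successor maps are distinct $N$-cycles. They therefore differ by a nontrivial even permutation, which moves at least three points. Thus

$$|R(m)|\ge3. \tag{4}$$

**Lemma 6** *If the switches $m$ and $m'$ have at most one common node, then $R(m)\cap R(m')=\emptyset$.*

**Proof:** The switches $(p,q,r,s)$, $(r,s,p,q)$, $(q,p,s,r)$ and $(s,r,q,p)$ have the same ready tours and the same cycle $C_m$. So we may write $m=(p,q,r,s)$ and $m'=(p',q',r',s')$ in such a way that the common node, if there is one, is $q=p'$.

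At least six nodes lie in neither switch. Divide them into sequences $U,W$ of at least three nodes each, and let
$$T:=p,\ q,\ p',\ q',\ U,\ r',\ s',\ r,\ s,\ W,$$
where $q$ and $p'$ are written once if they coincide. The tour $T$ is ready for both switches, and $T\triangle C_{m'}$ is still ready for $m$. By Lemma 5,
$$\psi(T\triangle C_{m'}\triangle C_m)=\psi(T)+\Delta(m')+\Delta(m).$$

Suppose $v\in R(m)\cap R(m')$, and let $e$ be the arc of $\psi(T)$ with tail $v$. Both $\Delta(m)$ and $\Delta(m')$ equal $-1$ on $e$. The right-hand side then equals $-1$ on $e$, although the left-hand side is a 0/1 vector. This is a contradiction. □

**Theorem 7** *For $n\ge14$, we have $\operatorname{ats}^*(STS(n))\ge n(n-1)/4$.*

**Proof:** We use Wilson's form [14] of the Erdős–Ko–Rado theorem: if $n\ge(t+1)(k-t+1)$, then a family of $k$-subsets of an $n$-set, any two of which share at least $t$ elements, has at most $\binom{n-t}{k-t}$ members.

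For each set $S$ of four nodes of $K_n$, choose one switch $m_S$ on those nodes. Fix one of the $N$ nodes $v$ of the digraph. By Lemma 6, any two sets $S$ with $v\in R(m_S)$ share at least two elements. Taking $k=4$ and $t=2$, we see that there are at most $\binom{n-2}{2}$ such sets. Counting the pairs $(v,S)$ with $v\in R(m_S)$ and using (4), we obtain
$$3\binom n4\le N\binom{n-2}{2}.$$
This is the inequality $N\ge n(n-1)/4$. □
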